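# Uniform Second-Order Pathwise Differentiability Removes Nuisance Rate Conditions in the Nonparametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order gradient is usually credited with relaxing the rate required of a nuisance estimator from $n^{-1/4}$ to $n^{-1/6}$. We show that it removes the requirement altogether when it exists uniformly on a neighborhood. We work in the dominated nonparametric model, with parameters whose first-order gradient is bounded. If the second-order gradients are bounded in $L^2$ on a total variation neighborhood, then a root-$n$ estimator exists. If they are uniformly square integrable there, then an efficient one exists. The pilot density estimate need only be accurate to a small fixed relative error, and no pilot is needed if the neighborhood is the whole model.

The threshold is sharp. We find the minimax rate when the eigenvalues of the second derivative may decay more slowly than $k^{-1/2}$, and the full $n^{-1/4}$ requirement returns at once in the worst case. We also prove a dichotomy for every parameter with a uniform third-order remainder. With pilots ranging over a neighborhood and their error measured in relative supremum norm, either the first-order one-step estimator has the optimal error exponent, or a polynomial rate is attainable from a pilot of fixed accuracy. Finally, we characterize the hypotheses that have an assumption-free omnibus test.

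**Keywords:** higher-order pathwise differentiability, efficiency, structure-agnostic estimation, Hilbert–Schmidt operator, omnibus test.

## 1 Introduction

Inference about a smooth feature of an unknown distribution commonly starts from a flexible pilot estimate, which is then corrected with the canonical gradient. The error that remains is quadratic in the pilot error, so the pilot is asked to converge faster than $n^{-1/4}$. Some condition is needed, because pathwise differentiability alone does not make the information bound attainable (Ritov and Bickel, 1990). Higher-order theory suggests a ladder of weaker conditions: $n^{-1/6}$ given a second-order gradient, $n^{-1/8}$ given a third-order gradient, and so on (Pfanzagl, 1985; Robins et al., 2008; van der Vaart, 2014).

Luedtke, Carone and van der Laan (2019), hereafter LCV, found a second-order gradient for the squared maximum mean discrepancy (MMD) between the laws of two unknown functions. They obtained it under the null hypothesis and suspected that it generally fails elsewhere. They also observed that such gradients are rare, and that their value in infinite-dimensional models had been in doubt. This raises two questions. What does a second-order gradient imply about estimation? And why do the parameters that need nuisance estimation seem never to have one, except at special points?

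To state our answers, let $O_1,\ldots,O_n$ be independent draws from a member of $\mathscr M$, the set of all distributions dominated by a probability measure $\mu$. Let $\Psi$ be a continuous real parameter on a total variation open set $\mathscr U\subseteq\mathscr M$. Suppose that it is twice differentiable along paths and has a uniformly bounded first-order gradient.

1. **The ladder ends at the second order.** If the second-order gradients are bounded in $L^2$ on $\mathscr U$, a pilot with a small fixed relative error suffices for root-$n$ estimation (Theorem 2). Uniform square integrability gives efficiency (Theorem 3). No third derivative, smoothness class or Donsker condition is involved.

2. **The threshold is sharp.** An $L^2$ gradient forces the eigenvalues of the second derivative to be $O(k^{-1/2})$. Allow instead a slower, regular decay $\ell(k)$, and let the pilot have uniform relative error $r\in[n^{-1/2},1/2]$. The worst-case minimax risk then has order $n^{-1/2}+\min\{r^2,\,r\ell(nr^2)\}$ (Theorem 4). If $\sqrt k\,\ell(k)$ diverges, however slowly, this is $O(n^{-1/2})$ only when $r=O(n^{-1/4})$.

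3. **Each smooth parameter obeys a dichotomy.** Suppose that the third-order remainder is uniformly controlled. If the quadratic error of the one-step estimator can be improved by a power of $n$, uniformly over pilots in a neighborhood, then a polynomial rate is attainable without any pilot rate. The second derivative alone decides which case holds (Theorem 6).

We also show that a hypothesis has a valid and consistent test over $\mathscr M$ exactly when it is the zero set of a discrepancy that satisfies the conditions of item 1 on all of $\mathscr M$ (Theorem 5).

The following examples are adapted from LCV. In each, $O=(W,A,Y)\in[0,1]\times\{0,1\}^2$, $\mu$ is uniform, and $f_a(w)\triangleq E_P(Y\mid A=a,W=w)$.

**Example 1:** Testing equality in distribution of two regression functions. The null hypothesis is that $f_1(W)$ and $f_0(W)$ have the same law.

**Example 2:** Testing a null conditional treatment effect with unknown propensity score. The null hypothesis is $f_1(W)=f_0(W)$ almost surely. It also says that $A$ has null variable importance.

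**Example 3:** Testing a specified conditional mean. The null hypothesis is $E_P(Y\mid W)=1/2$ almost surely.

Earlier general results on efficient estimation combine derivatives with a rate or complexity condition. Nemirovski (2000) uses Hilbert–Schmidt bounds on derivatives in the white noise model, together with a condition on the widths of the parameter set. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treat functionals that are $m$-smooth in a Banach norm, with pilots converging faster than $n^{-1/(2m)}$ in that norm.

The closest rate-free results that we know concern the empirical plug-in estimator (Jourdain and Tse, 2021; Chassagneux, Szpruch and Tse, 2022). They require the functional to be defined at discrete distributions, with global pointwise control of its derivatives. Our conditions are local, concern only dominated distributions, and use the $L^2$ norm in which gradients are defined. The study of plug-in bias through Bernstein polynomials is developed by Jiao et al. (2017).

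For lower bounds we use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), with a supremum norm in place of their $L^2$ norm. They proved that first-order debiasing is optimal for three functionals. Jin and Syrgkanis (2025) proved this for a broad class of linear functionals of regressions. Theorem 6 assumes no particular form for the parameter and gives a necessary and sufficient condition, at the level of exponents.

Our method has two steps. First, a maximum principle shows that replacing a fraction of $P$ by an average of $N$ random components changes $\Psi$ by $O(N^{-1/2})$ in expectation, whatever the dimension. Second, a $U$-statistic of degree up to a multiple of $n$ estimates that expectation without bias and with variance $O(1/n)$.

Section 2 presents the resampling inequality. Section 3 constructs the estimator. Section 4 gives the sharpness result and the two characterizations. Section 5 returns to the examples, and Section 6 concludes. Appendix A records two elementary facts, and Appendix B contains the proofs.

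## 2 Properties of twice differentiable parameters

### 2.1 Definitions

The sample space $\mathscr O$ carries a countably generated $\sigma$-field. Topological terms refer to $\|P-Q\|_1$, the $L^1(\mu)$ distance between densities. We write $Pf\triangleq\int f\,dP$, and $P_n$ is the empirical distribution. A *score* at $P$ is a bounded function $h$ with $Ph=0$, and $(1+h)P$ is the measure with density $1+h$ relative to $P$.

The following conditions are in force in Sections 2–4.

**(S1)** $\Psi:\mathscr U\to\mathbb R$ is continuous. For each $P\in\mathscr U$ there are a mean-zero function $D_1(P)$ and a symmetric bilinear form $H_P$ on scores such that, for every score $h$,
$$\Psi((1+th)P)=\Psi(P)+tP[D_1(P)h]+\tfrac12t^2H_P(h,h)+o(t^2).$$

**(S2)** There is an $L<\infty$ with $|D_1(P)|\le L$ for all $P\in\mathscr U$.

The parameter is *second-order pathwise differentiable* at $P$ if $H_P(h,h)=P^2[D_2(P)\,h\otimes h]$ for a symmetric, one-degenerate $D_2(P)\in L^2(P^2)$. This function is the second-order gradient, and $\|D_2(P)\|$ denotes its $L^2(P^2)$ norm.

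We measure the size of $H_P$ in two ways. First, let
$$\kappa_P(k)\triangleq\sup\sum_j|H_P(e_j,e_j)|,$$
where the supremum is over families of at most $k$ scores that are orthonormal in $L^2(P)$. If $H_P$ is given by a compact operator, this is the sum of its $k$ largest absolute eigenvalues.

Second, call a family of at most $k$ scores $h_j$ *$k$-admissible* if
$$\sum_j(P[h_ju])^2\le Pu^2\ \text{ for all }u\in L^2(P),\qquad P^2\Big|\sum_jh_j\otimes h_j\Big|\le2 .$$
Let $\tau_P(k)$ be the supremum of $|\sum_jH_P(h_j,h_j)|$ over such families.

For an admissible family, diagonalization gives $\sum_jh_j\otimes h_j=\sum_js_je_j\otimes e_j$, with at most $k$ orthonormal scores $e_j$ and $0\le s_j\le1$. Hence $\tau_P\le\kappa_P$, and this kernel has $L^2(P^2)$ norm at most $\sqrt k$. When $D_2(P)$ exists, the Cauchy–Schwarz inequality gives, for every $M>0$,
$$\kappa_P(k)\le\sqrt k\,\|D_2(P)\|,\qquad \tau_P(k)\le2M+\sqrt k\,\big\|D_2(P)1\{|D_2(P)|>M\}\big\|.\tag{1}$$

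### 2.2 A resampling inequality

Fix a pilot $\hat P\in\mathscr M$ and $\epsilon\in(0,1]$. We treat $\hat P$ as nonrandom, as it is after conditioning on an independent training sample. Put
$$\nu\triangleq(1-\epsilon)\hat P,\qquad\mathscr C(\hat P,\epsilon)\triangleq\{\nu+\epsilon Q:Q\in\mathscr M\}.$$
This convex set lies within distance $2\epsilon$ of $\hat P$. We always take $(\hat P,\epsilon)$ such that $\mathscr C(\hat P,\epsilon)\subseteq\mathscr U$. Define the resampling bias
$$b_N\triangleq\sup\Big|E\,\Psi\Big(\nu+\frac\epsilon N\sum_{i=1}^NF_{X_i}\Big)-\Psi\Big(\nu+\epsilon\sum_{x=1}^Kq_xF_x\Big)\Big|.$$
The supremum is over all $K$, all $F_1,\ldots,F_K\in\mathscr M$ and all probability vectors $q$. The $X_i$ are independent draws from $q$.

**Theorem 1 (Dimension-free bound on the resampling bias).** *Let $\ell:(0,\infty)\to(0,\infty)$ be continuous and nonincreasing. If $\tau_P(k)\le k\ell(k)$ for all $P\in\mathscr C(\hat P,\epsilon)$ and all integers $k\ge1$, then*
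$$b_N\le\epsilon\int_0^\infty\frac{\ell(Nu)}{1+u}\,du .$$
*In particular, if $\|D_2(P)\|\le\Lambda$ on $\mathscr C(\hat P,\epsilon)$, then $b_N\le\pi\Lambda\epsilon/\sqrt N$.*

A Taylor expansion in the $K$ weights would produce a trace of order $\sqrt K/N$, which is useless as $K\to\infty$. The theorem in effect replaces $K$ by $N$.

## 3 Proposed estimator: formulation and inference

### 3.1 Formulation of the estimator

The parameter need not be defined at distributions with point masses. The next lemma supplies a substitute for $\Psi(\nu+\epsilon N^{-1}\sum_i\delta_{o_i})$.

**Lemma 1 (Existence of a kernel).** *For every $N$ there is a bounded symmetric $T:\mathscr O^N\to\mathbb R$, depending only on $\Psi,\mu,\hat P,\epsilon$ and $N$, such that for all $Q\in\mathscr M$,*
$$|Q^NT-\Psi(\nu+\epsilon Q)|\le b_N,\qquad\operatorname{Var}_{Q^N}T\le L^2\epsilon^2/N .$$
*Changing one argument changes $T$ by at most $2L\epsilon/N$, $\mu^{N+1}$-almost everywhere.*

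Our only requirement linking the pilot to the true distribution $P$ is

**(C)** $\ (1-\epsilon)\hat P\le(1-\epsilon/2)P$.

It holds whenever $P\ge(1-\epsilon/2)\hat P$, and it holds for every $P$ when $\epsilon=1$. Under (C), $Q\triangleq(P-\nu)/\epsilon$ belongs to $\mathscr M$, and
$$P=\nu+\epsilon Q,\qquad P\le2Q.\tag{2}$$
We have no sample from $Q$, but the signed measure $(\delta_{O_i}-\nu)/\epsilon$ has mean $Q$. This leads to the estimator
$$\psi_n\triangleq\binom nN^{-1}\sum_{i_1<\cdots<i_N}\int T\ d\bigotimes_{l=1}^N\frac{\delta_{O_{i_l}}-\nu}{\epsilon}.$$
Its kernel may be exponentially large in $N$. Its variance is nevertheless small.

**Lemma 2 (Risk of the estimator).** *If (C) holds and $1\le N\le\epsilon^2n/2$, then $E_P\psi_n=Q^NT$ and $\operatorname{Var}_P\psi_n\le2L^2/n$. Consequently,*
$$\|\psi_n-\Psi(P)\|_{2,P^n}\le b_N+L\sqrt{2/n}.$$

### 3.2 Root-$n$ consistency and efficiency

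**Theorem 2 (Root-$n$ estimation without a pilot rate).** *Suppose that $D_2$ exists on $\mathscr C(\hat P,\epsilon)$ and has norm at most $\Lambda$ there. Let $n\ge2/\epsilon^2$ and $N=\lfloor\epsilon^2n/2\rfloor$. Then, for every $P$ satisfying (C),*
$$\|\psi_n-\Psi(P)\|_{2,P^n}\le\frac{2\pi\Lambda+\sqrt2\,L}{\sqrt n}.$$

**Theorem 3 (Efficiency without a pilot rate).** *Suppose that $D_2$ exists on $\mathscr U$ and that*
$$\eta(M)\triangleq\sup_{P\in\mathscr U}\big\|D_2(P)1\{|D_2(P)|>M\}\big\|\to0\quad\text{as }M\to\infty .$$
*There is a sequence $N=N_n$, depending only on $\eta$, such that for every $\epsilon_0>0$,*
$$\sqrt n\,\big\|\psi_n-\Psi(P)-P_nD_1(P)\big\|_{2,P^n}\to0 .$$
*The convergence is uniform over all $(\hat P,\epsilon,P)$ that satisfy $\epsilon\ge\epsilon_0$, $\mathscr C(\hat P,\epsilon)\subseteq\mathscr U$ and (C).*

The condition on $\eta$ holds if some moment of $D_2(P)$ of order greater than two is uniformly bounded. Because $\epsilon$ need not shrink, a histogram is a good enough pilot in any fixed dimension.

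**Corollary 1 (Attainability of the information bound).** *Assume the conditions of Theorem 3.*

*(i) If $\mathscr U=\mathscr M$, a single estimator sequence is asymptotically linear with influence function $D_1(P)$, uniformly over $\mathscr M$.*

*(ii) Suppose that $\mu$ is uniform on the product of $[0,1]^d$ and a finite set. Then a single estimator sequence is asymptotically linear with influence function $D_1(P)$ at every $P\in\mathscr U$ that has a positive continuous density.*

The uniform bound in Theorem 2 is close to automatic once the gradients exist. Recall that a set is meager if it is a countable union of nowhere dense sets.

**Corollary 2 (Pointwise gradients).** *Suppose that $P\mapsto H_P(g-Pg,g'-Pg')$ is continuous on $\mathscr U$ for all bounded $g,g'$. Then either the set of points at which $D_2$ exists is meager, or $D_2$ exists and is bounded in norm on a nonempty open set. If $D_2$ exists throughout $\mathscr U$, the union of such open sets is dense in $\mathscr U$.*

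This accounts for the rarity that LCV observed. Under the continuity condition, a parameter that needs a pilot rate for root-$n$ estimation in every open set can have a second-order gradient only on a meager set.

**Remark 1.** The type of neighborhood matters. Let $v_j$ be the Rademacher functions on $[0,1]$, and let $\Psi(P)=\sum_j(Pv_j)^3$ on the densities bounded by $2$. By Bessel's inequality, $|D_1(P)|$ and $\|D_2(P)\|$ are uniformly bounded on this set. However, $\Psi((1+rv_j)\mu)=r^3$ and $\Psi(\mu)=0$, while $(1+rv_j)^{\otimes n}\to1$ weakly in $L^2(\mu^n)$ as $j\to\infty$. Every estimator therefore has worst-case risk at least $r^3/2$ over these distributions. So the $n^{-1/6}$ requirement can be real when the gradients are controlled only at bounded densities.

## 4 Sharpness and converse results

Define the structure-agnostic minimax risk
$$R_n(\Psi,\hat P,r)\triangleq\inf_{\hat\psi}\ \sup\big\{\|\hat\psi-\Psi(P)\|_{2,P^n}:P=(1+h)\hat P\in\mathscr U,\ \|h\|_\infty\le r\big\}.$$
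The estimator may depend on $\Psi$, $\hat P$ and $r$.

### 4.1 Slower eigenvalue decay

In this subsection $\mu$ is Lebesgue measure on $[0,1]$. Let $\ell:(0,\infty)\to(0,\infty)$ satisfy $\ell(1)=1$. Suppose that $k^{1/2}\ell(k)$ is nondecreasing and that $k^\zeta\ell(k)$ is nonincreasing for some $\zeta\in(0,1/2]$. Let $\mathscr F_\ell$ be the class of parameters that satisfy (S1) and (S2) with $\mathscr U=\mathscr M$ and $L=1$, and that have $\kappa_P(k)\le k\ell(k)$ for all $P$ and $k$.

**Theorem 4 (Minimax rate).** *For $n^{-1/2}\le r\le1/2$,*
$$\sup_{\Psi\in\mathscr F_\ell}\ \sup_{\hat P\in\mathscr M}R_n(\Psi,\hat P,r)\ \asymp\ n^{-1/2}+\min\{r^2,\ r\,\ell(nr^2)\},$$
*with constants that depend only on $\zeta$. The lower bound holds with $\hat P=\mu$.*

For $\ell(k)=k^{-\zeta}$, the second term is $\min\{r^2,r^{1-2\zeta}n^{-\zeta}\}$. One might expect the pilot rate needed for root-$n$ estimation to relax gradually as $\zeta$ rises to $1/2$. Instead it stays at $n^{-1/4}$ for every $\zeta<1/2$ and disappears at $\zeta=1/2$.

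**Corollary 3 (All or nothing).** *Suppose that $k^{1/2}\ell(k)\to\infty$. For every sequence $r_n\le1/2$ with $n^{1/4}r_n\to\infty$, there is a fixed $\Psi\in\mathscr F_\ell$ such that $\limsup_n\sqrt n\,R_n(\Psi,\mu,r_n)=\infty$.*

### 4.2 Omnibus tests

LCV test a hypothesis by estimating a nonnegative discrepancy that vanishes exactly on the null. For assumption-free testing, this strategy loses no generality.

**Theorem 5 (Existence of an omnibus test).** *Let $\mathscr H_0\subseteq\mathscr M$ and $\alpha\in(0,1)$. The following are equivalent.*

*(a) There are tests $\phi_n$ with $P^n\phi_n\le\alpha$ for all $n$ and all $P\in\mathscr H_0$, and with $P^n\phi_n\to1$ for all $P\notin\mathscr H_0$.*

*(b) $\mathscr H_0$ is the zero set of a nonnegative parameter that satisfies (S1) and (S2) on $\mathscr M$ and has $\sup_{P\in\mathscr M}\|D_2(P)\|<\infty$.*

### 4.3 A dichotomy for a fixed parameter

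Theorem 4 concerns the worst member of a class. We now fix $\Psi$ and $P_0\in\mathscr U$, and add one condition.

**(S3)** There are $C,r_0>0$ such that, for all $P$ near $P_0$ and all scores with $\|h\|_\infty\le r_0$,
$$\big|\Psi((1+h)P)-\Psi(P)-P[D_1(P)h]-\tfrac12H_P(h,h)\big|\le C\|h\|_\infty^3 .$$

This does not require $D_2$ to exist. Conditions (S2) and (S3) imply $|H_P(h,h)|\lesssim\|h\|_\infty^2$ near $P_0$. The one-step estimator $\Psi(\hat P)+P_nD_1(\hat P)$ therefore has risk $O(n^{-1/2}+r^2)$.

Whether this can be improved depends on the weight that $H_P$ places near the diagonal. Define
$$\delta_P(m)\triangleq\sup\Big\{\Big|\sum_jH_P(h_j,h_j)\Big|:\ \sum_j|h_j|\le1,\ \max_jP|h_j|\le1/m\Big\},$$
where the supremum is over finite families of scores. For such a family $\sum_{i,j}(P[h_ih_j])^2\le1/m$. Hence $\delta_P(m)\le\|D_2(P)\|/\sqrt m$ when the gradient exists.

**Theorem 6 (Dichotomy).** *Assume (S1)–(S3). The following statements are equivalent, where each is understood to hold for some neighborhood $\mathscr V$ of $P_0$ and some $\gamma>0$.*

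*(a) For some $a\in(0,1/4)$, $\ \sup_{\hat P\in\mathscr V}R_n(\Psi,\hat P,n^{-a})=O(n^{-2a-\gamma})$.*

*(b) $\sup_{P\in\mathscr V}\delta_P(m)=O(m^{-\gamma})$.*

*(c) For some fixed $r>0$, $\ \sup_{\hat P\in\mathscr V}R_n(\Psi,\hat P,r)=O(n^{-\gamma})$.*

If (c) fails, the one-step exponent $2a$ is thus optimal for every $a<1/4$ and on every neighborhood. In particular, no parameter satisfying (S1)–(S3) has a worst-case risk of exact order $n^{-1/2}+r^3$ on all small neighborhoods of a point. The same is true with any higher power of $r$.

## 5 Illustrations

For $c>0$, let $\mathscr M_c$ be the set of distributions with $P(A=a,Y=y\mid W)\ge c$ almost surely for all $a$ and $y$.

**Examples 1 and 2** (Continued). One might hope to replace the MMD by a discrepancy whose second-order gradient persists near the null. This is impossible in the following sense.

**Proposition 1.** *In Example 1 or 2, let $P_0\in\mathscr M_{2c}$ satisfy the null hypothesis. Let $\Psi$ be any parameter on an open set $\mathscr U\ni P_0$ whose zeros in $\mathscr M_c\cap\mathscr U$ are exactly the null distributions in that set. Then statement (c) of Theorem 6 fails. In particular, there is no neighborhood of $P_0$ on which $\Psi$ satisfies (S1) and (S2) and has second-order gradients bounded in norm.*

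For Example 2, this is a local form of the hardness of conditional independence testing (Shah and Peters, 2020).

The squared MMD itself falls under Theorem 6. Write each $f_a$ as a ratio of conditional means, and smoothly truncate the denominator below $c$. This changes nothing on $\mathscr M_c$. The parameter then has the form
$$\iint\phi\big(E_P[V\mid W=w],\,E_P[V\mid W=w']\big)\,dP(w)\,dP(w'),$$
with $V=(A,AY,(1-A)Y)$ and $\phi$ smooth. Along $(1+th)P$ the conditional mean is $E_P[V(1+th)\mid W]/E_P[1+th\mid W]$, so the chain rule gives the expansions and bounds in (S1)–(S3). Continuity holds because $P|E_P[V\mid W]-E_Q[V\mid W]|\lesssim\|P-Q\|_1$.

By Proposition 1, statement (a) of Theorem 6 fails. No pilot rate $n^{-a}$ with $a<1/4$ permits root-$n$ estimation of the squared MMD uniformly near $P_0$.

**Example 3** (Continued). Following Bierens (1982), take
$$\Psi(P)=\sum_{j\ge0}2^{-j}\big\{P[(Y-1/2)\cos(j\pi W)]\big\}^2.$$
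This parameter vanishes exactly on the null, and both of its gradients are uniformly bounded on $\mathscr M$. The example therefore satisfies the equivalent conditions of Theorem 5.

## 6 Concluding remarks

In the nonparametric model, locally uniform second-order pathwise differentiability is strong enough to make nuisance rates irrelevant. For this reason, parameters that do need those rates cannot have it. The results have three limitations.

1. Theorems 2 and 3 are existence theorems. The kernel $T$ is a weak limit, and we make no claim that $\psi_n$ can be computed quickly. They also do not improve inference for parameters such as the MMD, for which our conclusions are negative.

2. When $\mathscr U\ne\mathscr M$, condition (C) is a pointwise bound on a density ratio. We have not shown that consistency of the pilot in $L^1$ or $L^2$ would suffice.

3. The lower bounds are structure-agnostic. They do not conflict with the gains that approximate higher-order gradients achieve over smoothness classes (Robins et al., 2008). Theorem 6 identifies when a polynomial rate exists, but not its exponent.

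## Appendix A: Two facts about paths

**Lemma A.1.** *Assume (S1) and (S2), and suppose that the segments below lie in $\mathscr U$.*

*(i) $|\Psi(P)-\Psi(Q)|\le L\|P-Q\|_1$.*

*(ii) Let $h$ be a score at $P$ with $\|h\|_\infty\le1/2$. If $\kappa_{P'}(1)\le\Lambda$ for all $P'$ between $P$ and $(1+h)P$, then*
$$|\Psi((1+h)P)-\Psi(P)-P[D_1(P)h]|\le\Lambda Ph^2 .$$

*Proof.* (i) Let $P_t=(1-t)P+tQ$. For $0<t<1$, $d(Q-P)/dP_t$ is a score at $P_t$. So the continuous function $t\mapsto\Psi(P_t)$ has derivative bounded by $L\|P-Q\|_1$ on $(0,1)$.

(ii) Let $P_t=(1+th)P$ and $g(t)=\Psi(P_t)$. The path has score $h/(1+th)$ at $P_t$. The second symmetric derivative of $g$ therefore exists and is bounded in absolute value by $\Lambda P[h^2/(1+th)]\le2\Lambda Ph^2$. By Schwarz's theorem, a continuous function with nonnegative second symmetric derivative is convex. Thus both functions $\Lambda t^2Ph^2\pm g(t)$ are convex on $[0,1]$, and they lie above their tangents at $0$. ∎

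We will use one consequence twice. Suppose that parameters $\Psi_m$ satisfy (S1) and (S2) on $\mathscr M$, and that their bounds on $|\Psi_m|$, $|D_1|$ and $\kappa_P(1)$ are summable in $m$. Then $\sum_m\Psi_m$ satisfies (S1) and (S2), with derivatives computed term by term. This follows from (ii) and dominated convergence.

## Appendix B: Proofs

### Proofs for Section 2

**Proof of Theorem 1.** We use a maximum principle for the generator of $N$ independent Wright–Fisher diffusions, with a concave function of the entropy as barrier. No property of these diffusions is needed.

Assume that the integral is finite, and fix $F_1,\ldots,F_K$. For $w=(w^1,\ldots,w^N)$, with each $w^i$ a probability vector of length $K$, put
$$P_w\triangleq\nu+\frac\epsilon N\sum_{i,x}w^i_xF_x,\qquad G(w)\triangleq\Psi(P_w),\qquad\mathcal E(w)\triangleq-\frac1N\sum_{i,x}w^i_x\log w^i_x .$$
Call $w$ a vertex if every $w^i$ is a point mass. Let $\bar G$ be the function that is affine in each $w^i$ separately and equals $G$ at the vertices. The quantity to be bounded is $|G-\bar G|$ at $(q,\ldots,q)$.

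Define
$$g(s)\triangleq\int_0^{e^s-1}\frac{\ell(Nu)}{1+u}\,du .$$
For $s>0$ we have $g'(s)=\ell(N(e^s-1))$, so $g$ is increasing and concave. Fix $c>\epsilon$ and a sign $\sigma$. Let $w$ maximize the continuous function $\sigma(G-\bar G)-c\,g(\mathcal E)$ over the product of simplices.

We claim that $w$ is a vertex. The maximum is then zero, so $\sigma(G-\bar G)\le c\,g(\infty)$ everywhere. Letting $c\downarrow\epsilon$ proves the first assertion.

Suppose that $w$ is not a vertex. Let $k_i+1$ be the size of the support of $w^i$, and let $k=\sum_ik_i\ge1$. By Jensen's inequality,
$$0<\mathcal E(w)\le\frac1N\sum_i\log(1+k_i)\le\log(1+k/N),\qquad\text{so}\qquad g'(\mathcal E(w))\ge\ell(k).\tag{3}$$
For each $i$, choose an orthonormal basis $e_{i1},\ldots,e_{ik_i}$ of the mean-zero functions in $L^2(w^i)$. Define $h_{ij}$ by
$$h_{ij}\,dP_w=\sqrt{\epsilon/N}\,\sum_xw^i_xe_{ij}(x)\,dF_x .$$
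This is a score at $P_w$, because $(\epsilon/N)w^i_xF_x\le P_w$.

These $k$ scores are $k$-admissible. Indeed, for $u\in L^2(P_w)$, the inequalities of Bessel and Jensen give
$$\sum_{i,j}(P_w[h_{ij}u])^2\le\frac\epsilon N\sum_{i,x}w^i_x(F_xu)^2\le\frac\epsilon N\sum_{i,x}w^i_xF_xu^2\le P_wu^2 .$$
Moreover, the signed measure with density $\sum_{i,j}h_{ij}\otimes h_{ij}$ relative to $P_w^2$ is
$$\frac\epsilon N\sum_i\Big[\sum_xw^i_x\,F_x\otimes F_x-\Big(\sum_xw^i_xF_x\Big)^{\otimes2}\Big],$$
and its total variation is at most $2\epsilon\le2$.

Now fix $(i,j)$ and replace $w^i$ by $(1+te_{ij})w^i$, with $|t|$ small. Along this path:

- $P_w$ becomes $(1+t\sqrt{\epsilon/N}\,h_{ij})P_w$;
- $\bar G$ is affine in $t$;
- $\mathcal E$ has second derivative $-1/N$ at $t=0$.

Using a subscript $t$ for values along the path, maximality and the concavity of $g$ give
$$\sigma(G-\bar G)_t-\sigma(G-\bar G)_0\le c\,g'(\mathcal E_0)(\mathcal E_t-\mathcal E_0).$$
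Add the inequalities for $t$ and $-t$, divide by $t^2$, and let $t\to0$. By (3),
$$\sigma\epsilon H_{P_w}(h_{ij},h_{ij})\le-c\,\ell(k).$$
Summing over the $k$ pairs $(i,j)$ yields $ck\ell(k)\le\epsilon\tau_{P_w}(k)\le\epsilon k\ell(k)$. This contradicts $c>\epsilon$ and proves the claim.

The second assertion follows from (1), with $\ell(k)=\Lambda k^{-1/2}$ and $\int_0^\infty u^{-1/2}(1+u)^{-1}du=\pi$. ∎

### Proofs for Section 3

**Proof of Lemma 1.** Take nested finite partitions that generate the $\sigma$-field. Let $F^j_o$ be $\mu$ conditioned on the cell of the $j$th partition that contains $o$, with $F^j_o=\mu$ on null cells. Put
$$T^{(j)}(o_1,\ldots,o_N)\triangleq\Psi\Big(\nu+\frac\epsilon N\sum_iF^j_{o_i}\Big).$$
By Lemma A.1(i), these functions are uniformly bounded and have differences at most $2L\epsilon/N$ in each argument. The Efron–Stein inequality bounds the variance of such a function by one quarter of the sum of the squared differences (Boucheron, Lugosi and Massart, 2013, Corollary 3.2). So $\operatorname{Var}_{Q^N}T^{(j)}\le L^2\epsilon^2/N$.

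Let $Q_j=\int F^j_o\,dQ(o)$. By the definition of $b_N$, $|Q^NT^{(j)}-\Psi(\nu+\epsilon Q_j)|\le b_N$. By martingale convergence, $\|Q_j-Q\|_1\to0$.

Since $L^1(\mu^N)$ is separable, a subsequence of the $T^{(j)}$ converges weak-star in $L^\infty(\mu^N)$ to some $T$. The subsequence does not depend on $Q$. Symmetry and the bound on differences pass to the limit. For each $Q\in\mathscr M$, the convergence is also weak in $L^2(Q^N)$. The means therefore converge, and the variance is lower semicontinuous. Both stated bounds follow. ∎

**Proof of Lemma 2.** Unbiasedness for $Q^NT$ follows from independence.

Let $T_k(o_1,\ldots,o_k)$ be the integral of $T$ against $\bigotimes_{l\le k}(\delta_{o_l}-Q)\otimes Q^{N-k}$. This is the $k$th Hoeffding projection of $T$ under $Q$.

Consider the kernel of $\psi_n$. Integrating the factor $(\delta_o-\nu)/\epsilon$ against $P$ gives $Q$. Integrating it against $\delta_{o_l}-P$ gives $(\delta_{o_l}-P)/\epsilon$. So the $k$th Hoeffding projection $\tilde T_k$ of this kernel under $P$ is $\epsilon^{-k}T_k$, centered under $P$ in each argument. Centering is a contraction in $L^2(P^k)$, and so (2) gives
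$$P^k\tilde T_k^2\le(2/\epsilon^2)^k\,Q^kT_k^2 .$$

By Hoeffding (1948), $\psi_n-E_P\psi_n$ is a sum of orthogonal terms of orders $k=1,\ldots,N$, with variances $\binom Nk^2\binom nk^{-1}P^k\tilde T_k^2$. Also $\operatorname{Var}_{Q^N}T=\sum_{k\ge1}\binom NkQ^kT_k^2$.

Put $\theta\triangleq2N/(\epsilon^2n)\le1$. Since $\binom Nk/\binom nk\le(N/n)^k$, the term of order $k$ has variance at most $\theta^k\binom NkQ^kT_k^2$. Hence
$$\operatorname{Var}_P\psi_n\le\theta\operatorname{Var}_{Q^N}T\le2L^2/n .$$

For later use, the term of order one is $P_n\tilde D$, where $\tilde D\triangleq(N/\epsilon)(T_1-PT_1)$. Summing the other terms gives
$$\|\psi_n-Q^NT-P_n\tilde D\|^2_{2,P^n}\le\theta^2\operatorname{Var}_{Q^N}T\le2L^2\theta/n.\tag{4}$$
∎

**Proof of Theorem 2.** Since $N\ge\epsilon^2n/4$, Theorem 1 gives $b_N\le2\pi\Lambda/\sqrt n$. Apply Lemma 2. ∎

**Proof of Theorem 3.** The assumption implies that $\|D_2\|\le\Lambda$ on $\mathscr U$ for some finite $\Lambda$. By (1), Theorem 1 applies with $\ell(k)=2Mk^{-3/4}+\eta(M)k^{-1/2}$. Since $\int_0^\infty u^{-3/4}(1+u)^{-1}du=\pi\sqrt2$,
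$$b_N\le\frac{\epsilon\beta_N}{\sqrt N},\qquad\beta_N\triangleq\inf_{M\ge1}\{\pi\eta(M)+9MN^{-1/4}\}\downarrow0 .$$
For large $n$, choose $N=\lceil\max\{\sqrt n,\ n\beta_{\lceil\sqrt n\rceil}\}\rceil$. Then $N\to\infty$, $N/n\to0$ and $\sqrt n\,b_N\le\beta_{\lceil\sqrt n\rceil}^{1/2}\to0$. Also $\theta\to0$ uniformly over $\epsilon\ge\epsilon_0$.

By (4) and Lemma 1, it remains to prove that $P[\tilde D-D_1(P)]^2\to0$ uniformly. We do this by comparing the derivatives of $\Psi$ and of $Q\mapsto Q^NT$ along a short path.

Take $n$ so large that $\beta\triangleq\beta_N\le1$. Let $h$ be a score at $P$ with $|h|\le2$, and put $t=\epsilon\sqrt\beta/(4\sqrt N)$. Then
$$(1+th)P=\nu+\epsilon Q',\qquad Q'=(1+u)Q,\qquad u=\frac t\epsilon\,h\,\frac{dP}{dQ}.$$
By (2), $|u|\le\sqrt{\beta/N}\le1$, so $Q'\in\mathscr M$.

The function $\prod_i(1+u(o_i))-1-\sum_iu(o_i)$ has mean zero under $Q^N$. Its second moment is
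$$(1+Qu^2)^N-1-NQu^2\le e^\beta-1-\beta\le\beta^2 .$$
Also $Q^N[T\sum_iu(o_i)]=NQ[T_1u]=tP[\tilde Dh]$. The Cauchy–Schwarz inequality and Lemma 1 give
$$\big|Q'^NT-Q^NT-tP[\tilde Dh]\big|\le L\epsilon\beta/\sqrt N .$$
Lemma A.1(ii) gives
$$\big|\Psi((1+th)P)-\Psi(P)-tP[D_1(P)h]\big|\le4\Lambda t^2 .$$
By Lemma 1, the increments $Q'^NT-Q^NT$ and $\Psi((1+th)P)-\Psi(P)$ differ by at most $2\epsilon\beta/\sqrt N$. Combining these three bounds and dividing by $t$,
$$\big|P[(\tilde D-D_1(P))h]\big|\le(8+4L+\Lambda)\sqrt\beta .$$

Take $h$ to be the centered sign of the mean-zero function $\tilde D-D_1(P)$. The left side is then $P|\tilde D-D_1(P)|$. The bound on the differences of $T$ gives $|\tilde D|\le2L$. Therefore
$$P[\tilde D-D_1(P)]^2\le3L(8+4L+\Lambda)\sqrt\beta\to0 .$$
∎

**Proof of Corollary 1.** For (i), take $\epsilon=1$.

For (ii), let $\hat P$ be a regular histogram of the first $\lceil\sqrt n\rceil$ observations, with mesh tending to zero and $O(n^{1/8})$ cells. Uniform continuity, Chebyshev's inequality and a union bound show that $d\hat P/dP\to1$ uniformly, in probability.

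Put $\epsilon=\min\{1,\operatorname{dist}(\hat P,\mathscr M\setminus\mathscr U)/3\}$, and report zero if $\epsilon=0$. Otherwise $\mathscr C(\hat P,\epsilon)\subseteq\mathscr U$. Since $\epsilon$ converges in probability to a positive constant, (C) holds with probability tending to one. Apply Theorem 3 to the remaining observations, conditionally on $\hat P$. The pilot takes finitely many values, so the estimator is measurable. Omitting the pilot observations changes $P_nD_1(P)$ by $o_P(n^{-1/2})$. ∎

**Proof of Corollary 2.** For an integer $\Lambda$, let $E_\Lambda$ be the set of $P\in\mathscr U$ such that
$$\Big|\sum_iH_P(g_i-Pg_i,\ g_i'-Pg_i')\Big|\le\Lambda\Big\|\sum_ig_i\otimes g_i'\Big\|_{2,P^2}$$
for all finite families of bounded functions. Both sides are continuous in $P$, so $E_\Lambda$ is closed in $\mathscr U$. By the Riesz representation theorem, $E_\Lambda$ is the set on which $D_2$ exists with norm at most $\Lambda$.

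If $\bigcup_\Lambda E_\Lambda$ is not meager, some $E_\Lambda$ has an interior point. Since $\mathscr M$ is complete, Baire's theorem shows that no nonempty open set is meager. Applying the first assertion to each nonempty open subset of $\mathscr U$ gives the second. ∎

### Proofs for Section 4

**Proof of Theorem 4.**

*Upper bound.* By Lemma A.1(ii), the one-step estimator has risk at most $r^2+n^{-1/2}$.

Alternatively, use $\psi_n$ with $\epsilon=2r$ and $N=\lfloor2nr^2\rfloor\ge nr^2$. Condition (C) holds. The assumptions on $\ell$ make it continuous and nonincreasing, with $\ell(Nu)\le\ell(N)\max\{u^{-1/2},u^{-\zeta}\}$. Theorem 1 and Lemma 2 then bound the risk by a constant multiple of $r\ell(nr^2)+n^{-1/2}$.

*Lower bound.* The term $n^{-1/2}$ follows from the two-point argument for the linear parameter $P\mapsto P([0,1/2])$. It remains to obtain the term $\Delta\triangleq\min\{r^2,r\ell(nr^2)\}$.

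We build a parameter that recognizes a hidden list of perturbations of $\mu$, and that vanishes at highly concentrated densities. Step 1 uses the net argument of Baraniuk et al. (2008) and the soft covering idea of Wyner (1975). All constants below are universal, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu)$.

*Step 1: the list.* Put
$$J=\lceil100e^{nr^2}\rceil,\qquad S=\lceil2048/r^2\rceil,\qquad K=2\lceil C_0n\rceil,$$
with $C_0$ large. Since $nr^2\ge1$, we have $S\log(5J)\lesssim n$.

Divide $[0,1]$ into $K$ equal cells. Let $v$ be the random function whose values on the cells are $(\xi,-\xi)$, with $\xi$ uniform on $\{-1,1\}^{K/2}$. We claim that there are realizations $v_1,\ldots,v_J$ of $v$ such that
$$\sum_{j\in I}\langle v_j,u\rangle^2\le16\|u\|_2^2\quad\text{for all }u\text{ and all }I\text{ with }|I|\le S,\tag{5}$$
$$\Big\|J^{-1}\sum_j(1+rv_j)^{\otimes n}-E(1+rv)^{\otimes n}\Big\|_{L^1(\mu^n)}\le1/5.\tag{6}$$

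Draw the $v_j$ independently. For a unit vector $(c_j)$, the quantity $\|\sum_jc_jv_j\|_2^2$ is an average of $K/2$ independent variables $Y^2$ with $Ee^{Y^2/4}\le\sqrt2$. It therefore exceeds $4$ with probability at most $(\sqrt2/e)^{K/2}\le e^{-K/4}$. Take a union bound over the sets $I$ of size $\min(S,J)$, and over $1/2$-nets of their unit spheres with at most $5^S$ points. Outside an event of probability $(5J)^Se^{-K/4}\le1/4$, each map $(c_j)_{j\in I}\mapsto\sum_jc_jv_j$ has norm at most $4$. Passing to adjoints gives (5).

The expected squared $L^2(\mu^n)$ norm of the difference in (6) is at most $(1+r^2)^n/J\le1/100$. So (6) fails with probability at most $1/4$, and the claim follows.

Fix such a list. For a fresh draw of $v$, Hoeffding's inequality gives
$$\Pr\{\max_j\langle v_j,v\rangle>1/2\}\le Je^{-K/16}\le1/10.\tag{7}$$

*Step 2: the parameter.* For $P\in\mathscr M$, let $p$ be its density averaged over each cell. Put $s=r/32$ and $\varphi(u)=u^2/(1+su)$, and define
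$$z_j=\big(2\langle v_j,p\rangle/r-1\big)_+,\qquad Z=\sum_jz_j^4,\qquad\rho=\int\varphi(p)\,d\mu .$$
Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For a small constant $c>0$, set
$$\Psi(P)\triangleq c\,\Delta\,[1-\chi(Z)]\,\chi(\rho/8).$$
This is a $C^2$ function of the cell probabilities, so (S1) holds.

*Step 3: $\Psi$ belongs to $\mathscr F_\ell$.* All derivatives vanish if $\rho\ge8$, so suppose that $\rho<8$. Write $p=p'+p''$, where $p'=p/(1+sp)$ and $p''=s\varphi(p)$. Then
$$0\le p'\le1/s,\qquad\|p'\|_2^2<8,\qquad p''\ge0,\qquad\int p''\,d\mu<r/4 .$$
If $z_j>0$, then $\langle v_j,p'\rangle>r/4$. If $S$ indices had this property, (5) would give $Sr^2/16<128$, which is false. So fewer than $S$ of the $z_j$ are nonzero.

Let $\Gamma(h,h)\triangleq\sum_jz_j^2(P[v_jh])^2$. When $Z<1$, the squared Hilbert–Schmidt norm of this form on $L^2(P)$ is
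$$\begin{aligned}\sum_{j,l}z_j^2z_l^2\langle v_jv_l,p\rangle^2&\le2\sum_jz_j^4\sum_{l:z_l>0}\langle v_l,v_jp'\rangle^2+\frac{r^2}8\Big(\sum_jz_j^2\Big)^2\\&\le256+r^2S/8\ \lesssim\ 1 .\end{aligned}\tag{8}$$
The first line uses $2z_j^2z_l^2\le z_j^4+z_l^4$ and symmetry. The second uses (5) and $(\sum_jz_j^2)^2\le SZ$.

Let $\bar h$ be the conditional mean of $h$ under $P$ given the cell. The derivatives at $t=0$ along $(1+th)P$ are
$$\dot Z=\frac8r\sum_jz_j^3P[v_jh],\qquad\ddot Z=\frac{48}{r^2}\Gamma(h,h),\qquad\dot\rho=P[\varphi'(p)h],\qquad\ddot\rho=P[p\varphi''(p)\bar h^2].$$
We have $0\le\varphi'\le1/s$ and $0\le p\varphi''(p)\le2p'$. The Cauchy–Schwarz inequality gives $\dot Z^2\le64r^{-2}Z\,\Gamma(h,h)$.

Derivatives of $\chi(Z)$ vanish unless $Z<1$, and in that case $\sum_jz_j^3\le\sum_jz_j^2\le\sqrt S$. The chain rule therefore gives $|D_1(P)|\lesssim c\Delta r^{-2}\le c$ and
$$|H_P(h,h)|\lesssim c\Delta\big\{r^{-2}1\{Z<1\}\Gamma(h,h)+\dot\rho^2+\ddot\rho\big\}.$$

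Sum this over at most $k$ orthonormal scores. The first term in braces contributes $O(r^{-2}\sqrt k)$, by (8). The second contributes at most $s^{-2}$, by Bessel's inequality. The form $\ddot\rho$ has operator norm at most $2/s$ and squared Hilbert–Schmidt norm at most $4K\|p'\|_2^2\le32K$. Hence
$$\kappa_P(k)/k\lesssim c\Delta\big\{r^{-2}k^{-1/2}+\min(r^{-1},\sqrt{n/k})\big\}.$$

Now $\Delta r^{-2}k^{-1/2}\le k^{-1/2}\le\ell(k)$. With $k_0=nr^2$, the monotonicity of $\ell(k)$ and of $k^{1/2}\ell(k)$ gives
$$\Delta\min(r^{-1},\sqrt{n/k})\le\ell(k_0)\min(1,\sqrt{k_0/k})\le\ell(k).$$
So $\Psi\in\mathscr F_\ell$ when $c$ is small enough.

*Step 4: two priors.* At each density $1+rv_j$ we have $\rho\le2$ and $Z\ge1$, so $\Psi=c\Delta$. At the random density $1+rv$, (7) shows that $\Psi=0$ with probability at least $9/10$. By (6), the probabilities that the two mixtures assign to any event differ by at most $1/10$.

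Apply this to the event $\{\hat\psi\ge c\Delta/2\}$. For any estimator, one of these distributions has $|\hat\psi-\Psi(P)|\ge c\Delta/2$ with probability at least $2/5$. Thus $R_n(\Psi,\mu,r)\gtrsim\Delta$. ∎

**Proof of Corollary 3.** For large $n$, let $\Psi_n$ be the parameter constructed above for $(n,r_n)$, and put $\Psi_n=0$ for the other $n$. With $k_n=nr_n^2\to\infty$,
$$\sqrt n\,R_n(\Psi_n,\mu,r_n)\gtrsim\min\{\sqrt n\,r_n^2,\ k_n^{1/2}\ell(k_n)\}\to\infty .$$
On the Banach space of absolutely summable sequences $(c_m)$, consider the maps $(c_m)\mapsto\sqrt n\,R_n(\sum_mc_m\Psi_m,\mu,r_n)$. They are seminorms, because estimators can be added and rescaled. They are continuous, because $|\Psi_m|\le1$. By the display, they are not uniformly bounded on the unit ball.

By the uniform boundedness principle, they are unbounded at a single point $(c_m)$ of that ball. By Appendix A, $\sum_mc_m\Psi_m\in\mathscr F_\ell$. ∎

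**Proof of Theorem 5.** Assume (b), with positive bounds $L$ and $\Lambda$, and use Theorem 2 with $\epsilon=1$. For $n\ge2$, reject when $\psi_n>(2\pi\Lambda+\sqrt2L)/\sqrt{\alpha n}$. For $n=1$, accept. Markov's inequality gives level $\alpha$, and it gives power tending to one whenever $\Psi(P)>0$.

Assume (a), and define
$$\Psi(P)\triangleq\sum_{n\ge1}n^{-4}(P^n\phi_n-\alpha)_+^3 .$$
Its zero set is $\mathscr H_0$. The gradients of $P\mapsto P^n\phi_n$ are $n$ and $n(n-1)$ times the first two Hoeffding projections of the symmetrized test. The first- and second-order gradients of $(P^n\phi_n-\alpha)_+^3$ are thus $O(n)$ and $O(n^2)$ in supremum norm, uniformly in $P$. By Appendix A, the series can be differentiated term by term. This gives (b). ∎

**Proof of Theorem 6.**

*(c) implies (a).* We may assume that $\gamma\le1/2$. The risk is nondecreasing in $r$. So (a) holds with $a=\gamma/4$, and with $\gamma/2$ in place of $\gamma$.

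*(a) implies (b).* We use the random sign construction of Birgé and Massart (1995), allowing the perturbations to overlap. Shrink $\mathscr V$ so that (S3) holds on it. Fix $P\in\mathscr V$ and a family $(h_j)$ as in the definition of $\delta_P(n^2)$. For large $n$, put $s=n^{-a}$ and $P_\sigma=(1+s\sum_j\sigma_jh_j)P$, where the $\sigma_j$ are independent uniform signs.

Under $P$, attach to an observation $o$ the label $j$ with probability $|h_j(o)|$, and the label $0$ otherwise. On the labeled space, the scores $h_j^*=1\{\text{label}=j\}\operatorname{sign}h_j(o)$ have disjoint supports. Perturbing by $s\sum_j\sigma_jh_j^*$ and then dropping the label produces $P_\sigma$. Dropping labels cannot increase a chi-squared divergence. Hence, with $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2(E_\sigma P_\sigma^n,P^n)\le E\Big(1+s^2\sum_j\sigma_j\sigma_j'P|h_j|\Big)^n\le\exp\Big\{\frac{n^2}2\sum_j(P|h_j|)^2\Big\}\le e^{1/2}.$$

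Suppose that an estimator has risk at most $R$ at $P$ and at every $P_\sigma$. Its mean under the mixture is within $R$ of $E_\sigma\Psi(P_\sigma)$. By the Cauchy–Schwarz inequality, that mean is also within $e^{1/4}R$ of $\Psi(P)$. So $|E_\sigma\Psi(P_\sigma)-\Psi(P)|\le3R$.

By (S3), this difference is within $Cs^3$ of $\frac12s^2\sum_jH_P(h_j,h_j)$. Therefore
$$\delta_P(n^2)\le6s^{-2}R_n(\Psi,P,s)+2Cs=O(n^{-\gamma}+n^{-a})$$
uniformly over $\mathscr V$. Since $\delta_P$ is nonincreasing, (b) follows.

*(b) implies (c).* Choose $\epsilon>0$ so that $\mathscr C(\hat P,\epsilon)\subseteq\mathscr V$ for all $\hat P$ in a smaller neighborhood of $P_0$. We show that $b_N=O(N^{-\gamma/3})$ uniformly over these $\hat P$. Lemma 2, with $N=\lfloor\epsilon^2n/2\rfloor$, then gives (c) with $r=\epsilon/2$.

Fix $F_1,\ldots,F_K$ and $q$, and put $B_m=E\,\Psi(\nu+\epsilon m^{-1}\sum_{i\le m}F_{X_i})$. We compare $B_{2m}$ with $B_m$. Condition on $X_1,\ldots,X_{2m}$. For $\xi\in[-1,1]^m$, define
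$$P_\xi=\nu+\frac\epsilon{2m}\sum_{i\le m}\big[(1+\xi_i)F_{X_i}+(1-\xi_i)F_{X_{m+i}}\big],\qquad G(\xi)=\Psi(P_\xi).$$
Let $\bar G(\xi)=EG(\omega)$, where the $\omega_i$ are independent signs with means $\xi_i$. This function is affine in each coordinate. Averaged over the $X_i$, $G(0)$ gives $B_{2m}$ and $\bar G(0)$ gives $B_m$.

For large $m$, let $\delta=C'm^{-\gamma}$ be a positive bound on $\delta_P(m)$ over $\mathscr V$, and put $c=\delta^{1/3}$. Fix a sign $\sigma$, and let $\xi$ maximize
$$\sigma(G-\bar G)(\xi)-\frac cm\sum_i(1-\xi_i^2).$$
Put $t_i=1-|\xi_i|$, and define scores by
$$h_i\,dP_\xi=\frac{t_i\epsilon}{2m}\,d(F_{X_i}-F_{X_{m+i}}).$$
They satisfy $\sum_i|h_i|\le1$ and $P_\xi|h_i|\le1/m$.

Moving $\xi_i$ to $\xi_i+ut_i$, with $|u|\le1$, changes $P_\xi$ to $(1+uh_i)P_\xi$. The second-order condition for a maximum is therefore $\sigma H_{P_\xi}(h_i,h_i)+2ct_i^2/m\le0$. Summing over $i$ gives $m^{-1}\sum_it_i^2\le\delta/(2c)$.

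Since $E|\omega_i-\xi_i|=1-\xi_i^2\le2t_i$, Lemma A.1(i) gives
$$|G-\bar G|(\xi)\le\frac{2L}m\sum_it_i\le L\sqrt{2\delta/c}.$$
Comparing the objective at $0$ and at $\xi$, for both signs, yields
$$|G(0)-\bar G(0)|\le c+L\sqrt{2\delta/c}=(1+\sqrt2L)\,\delta^{1/3}.$$

Thus $|B_{2m}-B_m|=O(m^{-\gamma/3})$, uniformly in $\hat P$, $K$, the $F_x$ and $q$. By the law of large numbers and Lemma A.1(i), $B_m\to\Psi(\nu+\epsilon\sum_xq_xF_x)$. Summing over $m=N,2N,4N,\ldots$ proves the bound on $b_N$. ∎

### Proofs for Section 5

**Proof of Proposition 1.** Suppose that (c) holds with a neighborhood $\mathscr V$ and a radius $r$.

Round $f_0$ and $f_1$ down to a common fine grid, keeping the law of $(W,A)$. This preserves either null hypothesis and gives a distribution $P_1\in\mathscr V\cap\mathscr M_{3c/2}$. We keep the names $f_0,f_1$ for the rounded functions. They take finitely many values, and the law of $W$ is nonatomic. So there are independent uniform signs $s_1(W),s_2(W),\ldots$ that are independent of $(f_0(W),f_1(W))$.

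For a small $t>0$, we define null distributions $P^{(j)}$, $j\ge2$, with the same law of $W$.

- In Example 1, keep the propensity score and use the regressions $f_1+ts_1$ and $f_0+ts_j$. These have the same law.
- In Example 2, let $g$ be the propensity score. Make $A$ and $Y$ conditionally independent given $W$, with means $g+ts_j$ and $f_0+ts_j$.

Since $s_j\to0$ weakly and $s_j^2=1$, the densities $dP^{(j)}/dP_1$ converge weakly in $L^2(P_1)$ to the density of some $P^{(\infty)}$. This limit violates the null.

- In Example 1, its regressions are $f_1+ts_1$ and $f_0$, whose variances differ by $t^2$.
- In Example 2, it has $\operatorname{Cov}(A,Y\mid W)=t^2$.

For small $t$, all these distributions lie in $\mathscr M_c\cap\mathscr U$, and their densities relative to $P_1$ are within $r$ of one. Hence $\Psi(P^{(j)})=0$ and $\Psi(P^{(\infty)})\ne0$.

By (c), there are estimators $\hat\psi_n\in L^2(P_1^n)$ whose bias is $O(n^{-\gamma})$ uniformly over these distributions. For fixed $n$, the product densities also converge weakly. So the mean of $\hat\psi_n$ under $P^{(j)}$ converges to its mean under $P^{(\infty)}$. It follows that $|\Psi(P^{(\infty)})|=O(n^{-\gamma})$, and letting $n\to\infty$ gives a contradiction.

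The last assertion holds because, by Theorem 2, the conditions that it lists imply (c). ∎
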